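# Ordering Cones for Which Cyclically Antimonotone Bifunctions Are Selections of Compact-Valued Triangle Bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ekeland principle of Qu and Cheng concerns compact-valued bifunctions that satisfy a triangle inclusion and are upper semicontinuous in the second variable. We determine the proper closed convex cones with nonempty interior in a Banach space for which every continuous cyclically antimonotone bifunction on a complete metric space, vanishing on the diagonal, is a selection of such a mapping. Up to their lineality spaces, they are the epigraphs of continuous piecewise linear sublinear operators from a polyhedral cone into $C(T)$, where $T$ is Stonean and the domains of linearity are locally constant on $T$. In a separable space they are exactly the polyhedral cones. Every other cone in a separable space has a counterexample on $[0,1]$, even if semicontinuity is not required.

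## 1. Introduction

Ekeland's variational principle [1] was carried over to equilibrium problems by means of a triangle inequality, for scalar bifunctions in [2] and for vector bifunctions in [3]. Two ways of relaxing this inequality followed. Castellani and Giuli [4] replaced it by cyclic antimonotonicity, and vector versions of that approach are given in [5, 6]. Qu and Cheng [7] treated bifunctions with compact sets as values and used a triangle inclusion.

Throughout, $Y$ is a real Banach space, $D\ne Y$ is a closed convex cone, not necessarily pointed, and $e\in\operatorname{int}D$. Let $X$ be a nonempty set, with a topology when continuity is mentioned. For $f:X\times X\to2^Y$ with nonempty values, three hypotheses of [7], with their original labels, are:

- (a1) $f$ has compact values;
- (a2) $f(x,x')+f(x',x'')\subset f(x,x'')+D$ for all $x,x',x''\in X$;
- (a4) $f(x,\cdot)$ is upper semicontinuous for each $x\in X$.

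A function $g:X\times X\to Y$ is *cyclically antimonotone* if
$$g(x_1,x_2)+g(x_2,x_3)+\dots+g(x_n,x_1)\in D$$
for all $n\ge1$ and $x_1,\dots,x_n\in X$. Every selection of a mapping with (a1)–(a2) has this property (Lemma 1). Moreover, the nonintersection conditions that define the equilibrium problems of [7] pass from $f$ to its selections. This leads to the following question.

> For which cones $D$ is every continuous cyclically antimonotone $g$ with $g(x,x)=0$ a selection of a mapping satisfying (a1), (a2) and (a4)?

The sums of $g$ along chains always form a mapping with (a2), so the difficulty is compactness. For $Y=\mathbb R$, Rockafellar's chain construction [8] gives a function $\Phi$ with $g(x,x')\ge\Phi(x')-\Phi(x)$, which settles the matter; compare [4]. The same construction works in Dedekind complete vector lattices. We show that polyhedral cones work too, that the two types can be combined, and that the combinations described in Definition 2 are the only possibilities.

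The question turns out to concern the cones in which sets of upper bounds are generated by compact sets, with a linear bound on their size. Generation by a single point is the least upper bound property, which is equivalent to the Hahn–Banach extension property [9, 10]. Sets of lower bounds in order unit spaces are studied in [11]. Stott [12] showed that two incomparable symmetric matrices have a noncompact set of maximal lower bounds. In finite dimensions, the linear bound is close in spirit to the Lipschitzian characterization of polyhedra by Walkup and Wets [13]. To our knowledge, neither the question above nor the classification obtained here has appeared before.

The paper has five sections. Section 2 collects the preliminaries. Section 3 proves the structure theorem for cones. Section 4 constructs the set-valued bifunctions and the counterexamples on $[0,1]$. Section 5 gives the resulting equivalences.

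## 2. Preliminaries

**Lemma 1.** *If $f$ satisfies (a1)–(a2), then*
$$f(x_0,x_1)+\dots+f(x_{n-1},x_n)\subset f(x_0,x_n)+D,\qquad f(x,x)\subset D.$$
*In particular, every selection of $f$ is cyclically antimonotone.*

*Proof.* The first inclusion follows by induction. It gives $nu\in f(x,x)+D$ for $u\in f(x,x)$ and every $n$. Divide by $n$, and use that $f(x,x)$ is bounded and $D$ is closed. $\square$

A compact Hausdorff space $T$ is *Stonean* if its open sets have open closures. Equivalently, $C(T)$ is Dedekind complete. We allow $T=\emptyset$, with $C(T)=\{0\}$. A cone is *polyhedral* if it is an intersection of finitely many closed half-spaces.

**Definition 2.** Let $T$ be Stonean, $F$ a finite-dimensional space, and $P\subset F$ a polyhedral cone with nonempty interior. Let $\varphi:T\times P\to\mathbb R$ be continuous, with each $\varphi_t=\varphi(t,\cdot)$ a maximum of finitely many linear functions. The *cells* of $\varphi_t$ are those sets $\{v\in P:\varphi_t(v)=a(v)\}$, $a\in F^*$, that have nonempty interior. Suppose that the family of cells is locally constant in $t$, and put
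$$E(\varphi)=\{(\xi,v)\in C(T)\times F:\ v\in P,\ \xi(t)\ge\varphi_t(v)\ \ \forall t\in T\}.$$
We call $D$ *Stonean polyhedral* if $D=\Lambda^{-1}(E(\varphi))$ for some such $\varphi$ and some continuous linear surjection $\Lambda:Y\to C(T)\times F$.

**Example 3.** The choice $T=\emptyset$ gives the polyhedral cones. The choice $F=\{0\}$ gives the positive cones of $\ell_\infty$ and $L_\infty[0,1]$. The cone
$$\{(\xi,v)\in\ell_\infty\times\mathbb R:\ \xi_k\ge|v|\ \ \forall k\}$$
is Stonean polyhedral, but it is neither polyhedral nor a lattice cone. Indeed, for $\chi_k=(-1)^k$, both $(\chi+1,0)$ and $(1,1)$ are minimal upper bounds of $0$ and $(\chi,1)$.

The ordered space $Y/(D\cap-D)$ is Archimedean and has an order unit. Hence it has a Dedekind completion [14], which can be represented as $Z=C(\Omega)$ with $\Omega$ Stonean and with $e$ corresponding to $1$ [15].

Let $\pi:Y\to Z$ be the resulting continuous linear map. Put $Y_0=\pi(Y)$ and $D_0=\pi(D)$. Then $D=\pi^{-1}(Z_+)$, and for every $z\in Z$,
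$$z=\inf U(z),\qquad\text{where } U(z)=\{y\in Y_0:y\ge z\}.$$
The sets $U(z)$ are precisely the nonempty sets of upper bounds of nonempty subsets of $Y_0$. Both $Z$ and $Y_0$ carry the supremum norm, and $1_W$ denotes the indicator of $W$. The central condition is:

- (H) There is $C\ge1$ such that each $z\in Z$ admits a compact set $K(z)\subset Y_0$ with $U(z)=K(z)+D_0$ and $\|k\|\le C\|z\|$ for all $k\in K(z)$.

**Lemma 4.** *Let $z\in Z$ and $K,K'\subset Y_0$, with $K$ compact.*

*(i) If $U(z)=K+D_0$, then $z(p)=\min_{k\in K}k(p)$ for all $p\in\Omega$.*

*(ii) If $U(z)\subset K+D_0$, $U(-z)\subset K'+D_0$ and $K+K'\subset D_0$, then $U(z)=K+D_0$.*

*Proof.* (i) The pointwise minimum is continuous because $K$ is compact. It majorizes $z$ and is a lower bound of $U(z)$, so it equals $z$.

(ii) For $k\in K$, the function $-k$ is a lower bound of $U(-z)$. Thus $k\ge z$. $\square$

## 3. Structure of the Cones Satisfying (H)

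Condition (H) is assumed throughout this section. For finite $E\subset\Omega$, define
$$[E]=\{r\in\Omega:\ d(r)=0\text{ whenever }d\in D_0\text{ vanishes on }E\}.$$
Then $E\subset[E]$, and $E'\subset[E]$ implies $[E']\subset[E]$. A finite set $Q$ is *saturated* if $[Q]=Q$.

Measures are positive Radon measures on $\Omega$, and $\mu\sim\nu$ means that they agree on $Y_0$. Put
$$h_z(\mu)=\inf_{y\in U(z)}\mu(y)=\min_{k\in K(z)}\mu(k).$$
This is the usual upper envelope of Choquet theory. Its continuity in $\mu$, which (H) ensures, is the property studied in [16].

**Lemma 5.** *Let $E\subset\Omega$ be finite.*

*(i) $h_z(\mu)=\max\{\nu(z):\nu\sim\mu\}$. If $\mu$ is carried by $E$ and $\nu\sim\mu$, then $\nu$ is carried by $[E]$.*

*(ii) If an upward directed subset of $Y_0$ has supremum $z$ in $Z$, then $z\in Y_0$.*

*(iii) For $d\in D_0$ and $\delta>0$, there is $d'\in D_0$ with $d'\le(d-\delta)^+$ and $\|d-d'\|\le C\delta$.*

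*(iv) If $r\notin[E]$, there is $d\in D_0$ with $\|d\|\le C$ such that $d=0$ near $E$ and $d\ge1$ near $r$.*

*(v) If $r\in[E]$, there is a probability $\rho$ on $E$ with $d(r)\le C\rho(d)$ for all $d\in D_0$.*

*Proof.* (i) The functional $z\mapsto h_z(\mu)$ is sublinear, equals $\mu$ on $Y_0$, and is nonpositive on $-Z_+$. Its linear minorants are therefore exactly the measures $\nu\sim\mu$. The formula follows from the Hahn–Banach theorem. If $\mu$ is carried by $E$ and $d\in D_0$ vanishes on $E$, then $\nu(d)=0$, so $d$ vanishes on the support of $\nu$.

(ii) As $y$ ranges over the directed set, the compact sets $\{k\in K(-z):k\le-y\}$ have the finite intersection property. A common element equals $-z$.

(iii) Take $k\in K(d\wedge\delta)$ with $k\le d$, and put $d'=d-k$.

(iv) Start with an element of $D_0$ that vanishes on $E$ and exceeds $1$ at $r$. By (iii), we obtain $d_1\in D_0$ that vanishes near $E$ and still exceeds $1$ at $r$. Thus $d_1\ge1_W$ for a clopen neighborhood $W$ of $r$. Take $d\in K(1_W)$ with $d\le d_1$.

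(v) If $\delta>\max_E d$, the element $d'$ in (iii) vanishes on $E$, hence at $r$. This gives $d(r)\le C\max_E d$. Consequently the convex cone
$$\{(Cd(p)-d(r))_{p\in E}:d\in D_0\}$$
misses the open negative orthant of $\mathbb R^E$. A separating functional, normalized, is $\rho$. $\square$

**Lemma 6.** *Every sequence of distinct points of $\Omega$ has a subsequence $(r_j)$ with pairwise disjoint clopen neighborhoods $W_j$ and elements $e_j\in D_0$ such that*
$$e_j\ge1_{W_j},\qquad \sum_je_j\le2C+4\quad\text{pointwise}.$$
*Consequently, $[E]$ is finite for every finite $E$.*

*Proof.* After passing to a subsequence, the points $r_n$ have pairwise disjoint clopen neighborhoods $V_n$. By Lemma 4(i), choose $y_n\in K(-1_{V_n})$ with $y_n(r_n)=-1$.

Set $u_0=-1$ and $A_0=\mathbb N$. Suppose that $u_{j-1}\in Y_0$, that $A_{j-1}$ is infinite, and that $u_{j-1}\le y_n$ for $n\in A_{j-1}$. Let $n_j=\min A_{j-1}$ and
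$$z_j=u_{j-1}\vee(1_{V_{n_j}}-1).$$
For all other $n\in A_{j-1}$ we have $y_n\ge z_j$. By compactness, there are $k\in K(z_j)$ and an infinite set $A_j\subset A_{j-1}\setminus\{n_j\}$ such that
$$u_j:=k-2^{-j}\le y_n\qquad\forall n\in A_j.$$

Put $e_j=2(k-u_{j-1})\in D_0$. Since $k(r_{n_j})\ge0$ and $u_{j-1}(r_{n_j})\le-1$, we get $e_j(r_{n_j})\ge2$. Choose a clopen neighborhood $W_j\subset V_{n_j}$ of $r_{n_j}$ on which $e_j\ge1$. The sums telescope, and $u_J\le C$, so
$$\sum_{j\le J}e_j\le2(u_J-u_0+1)\le2C+4.$$

If $[E]$ were infinite, apply this to a sequence in $[E]$. Lemma 5(v) would give $1\le C\sum_{p\in E}e_j(p)$ for all $j$, which contradicts summability. $\square$

The next lemma is the main step. It uses a subsequence selection in the spirit of Rosenthal [17] and an almost disjoint family as in Whitley [18].

**Lemma 7.** *There is a saturated set $S$ such that*
$$[S\cup E]=\bigcup_{p\in E}[S\cup\{p\}]\tag{1}$$
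*for every nonempty finite $E\subset\Omega$.*

*Proof.* Suppose not. We reach a contradiction in three steps.

(a) *A sequence of obstructions.* Call $(S',p,q,r)$ *critical* if $S'$ is finite and
$$r\in[S'\cup\{p,q\}],\qquad r\notin[S'\cup\{p\}]\cup[S'\cup\{q\}].$$
Every finite set $B$ is contained in the first entry of a critical quadruple. To see this, take $r$ witnessing the failure of (1) for $S=[B]$, and shrink $E$ to a minimal set with $r\in[S\cup E]$. Then $E$ contains distinct points $p,q$, and we take $S'=S\cup(E\setminus\{p,q\})$.

Choosing one quadruple for each $B$ gives a net of pairs $(p,q)$. Let $(p_*,q_*)$ be a cluster point of this net. Inductively choose critical quadruples $(S_n,p_n,q_n,r_n)$ and elements $d_n,d_n'\in D_0$ as follows.

- The set $S_n$ contains $p_*,q_*$, and also $S_j\cup\{p_j,q_j,r_j\}$ for all $j<n$.
- The points $p_n,q_n$ are so close to $p_*,q_*$ that $d_j$ and $d_j'$ vanish at both for all $j<n$.
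- Both $d_n$ and $d_n'$ are at least $1$ near $r_n$. The first vanishes near $S_n\cup\{p_n\}$, and the second near $S_n\cup\{q_n\}$.

The last requirement is met by Lemma 5(iv), and it makes the second possible at later stages. The $r_n$ are distinct, and
$$\begin{aligned}
d_j&=0\quad\text{on }S_j\cup\{p_n:n\ge1\}\cup\{q_n:n\ne j\},\\
d_j'&=0\quad\text{on }S_j\cup\{p_n:n\ne j\}\cup\{q_n:n\ge1\}.
\end{aligned}\tag{2}$$
By Lemma 5(v), there are measures $\rho_n$ on $S_n$, of mass at most $1$, such that $\mu_n=\rho_n+\delta_{p_n}+\delta_{q_n}$ satisfies
$$d(r_n)\le C\mu_n(d)\qquad\forall d\in D_0.\tag{3}$$
These properties survive passage to a subsequence.

(b) *A test function.* Apply Lemma 6, and shrink $W_j$ so that $d_j,d_j'\ge1$ on $W_j$. Put $\eta=1/(4C)$. By a diagonal argument we may assume that $c_j=\lim_n\mu_n(e_j)$ exists for every $j$. Since $\sum_jc_j\le3(2C+4)$, discarding finitely many terms gives $\sum_jc_j<\eta$. Choosing indices successively, we obtain a further subsequence with
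$$\sum_{j<n}\mu_n(e_j)<\eta\qquad\forall n.\tag{4}$$

For infinite $A\subset\mathbb N$, let $W_A$ be the closure of $\bigcup_{j\in A}W_j$. It is clopen. Disjoint open subsets of $\Omega$ have disjoint closures, so the remainders $W_A\setminus\bigcup_{j\in A}W_j$ are disjoint for almost disjoint sets $A$. There is an uncountable almost disjoint family, whereas $\bigcup_n[S_n]$ is countable. Fix $A$ whose remainder misses $\bigcup_n[S_n]$, and put $z=1_{W_A}$. By (3),
$$h_z(\mu_k)\ge1/C\qquad\forall k\in A.\tag{5}$$

(c) *Mixing the obstructions.* For $k<n<m$ in $A$, let
$$\mu=\rho_k+\delta_{p_n}+\delta_{q_m},$$
and let $\nu\sim\mu$. This measure is carried by $[S_{m+1}]$, so $\nu(z)=\sum_{j\in A}\nu(W_j)$.

If $j\ge k$ and $j\ne m$, then $\nu(W_j)\le\nu(d_j)=\mu(d_j)=0$ by (2). Using $d_m'$ gives $\nu(W_m)=0$. For $j<k$ we have
$$\nu(W_j)\le\mu(e_j)\le(\mu_k+\mu_n+\mu_m)(e_j).$$
Hence $h_z(\mu)\le3\eta$ by (4) and Lemma 5(i).

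On the other hand, $\rho_n$, $\delta_{p_n}$ and $\delta_{q_n}$ are uniformly bounded $1$-Lipschitz functions on the compact set $K(z)$. Along a subsequence of $A$, all three converge uniformly there. For large $k<n<m$ in that subsequence, $|h_z(\mu)-h_z(\mu_k)|<\eta$. Thus $h_z(\mu_k)<4\eta=1/C$, contrary to (5). $\square$

Fix $S$ as in Lemma 7, and let $L_0=\{y\in Y_0:y|_S=0\}$.

**Lemma 8.** *(i) If $z\in Z$ agrees on each finite subset of $\Omega$ with some element of $Y_0$, then $z\in Y_0$.*

*(ii) $L_0$ is a vector sublattice of $Z$.*

*Proof.* We first observe:

$(*)$ If $z$ agrees with some $y\in Y_0$ on a saturated set $Q$, then $z$ agrees on $Q$ with some $k\in K(z)$.

Indeed, let $\mu$ be counting measure on $Q$. Every $\nu\sim\mu$ is carried by $Q$, so $\nu(z)=\nu(y)=\mu(z)$. Hence $h_z(\mu)=\mu(z)$, and a minimizer $k\in K(z)$ has the required property.

(i) Every finite set lies in a saturated set. Apply $(*)$ and the compactness of $K(z)$.

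(ii) Let $Q\supset S$ be saturated, and put $G=L_0|_Q$ and $G_+=G\cap\mathbb R_+^Q$. Applying $(*)$ to $y^+$ shows that each member of $G_+$ is the restriction of an element of $L_0\cap D_0$. It follows that the zero sets of members of $G_+$ are exactly the saturated sets between $S$ and $Q$. In particular, some member is positive on $Q\setminus S$, so $G_+$ spans $G$.

By (1), these saturated sets are closed under unions. Hence the supports of members of $G_+$ are closed under intersections. If $\gamma$ generates an extreme ray of $G_+$, every member of $G_+$ supported within the support of $\gamma$ is a multiple of $\gamma$. Distinct extreme rays therefore have disjoint supports. They span $G$, so $G$ is a sublattice of $\mathbb R^Q$.

For $y\in L_0$, part (i) now gives $|y|\in Y_0$, and thus $|y|\in L_0$. $\square$

**Theorem 9.** *If (H) holds, then $D$ is Stonean polyhedral.*

*Proof.* If $\Omega$ is finite, $D$ is polyhedral. Otherwise, let $\Omega_0$ be the set of points of $S$ that are isolated in $\Omega$, and put $\Omega_1=\Omega\setminus\Omega_0$. Then $\Omega\setminus S$ is dense in $\Omega_1$.

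(a) *A complete sublattice.* Let $L$ consist of the functions in $Z$ that vanish on $\Omega_0$ and agree on each finite subset of $\Omega\setminus S$ with an element of $L_0$. It is a norm-closed sublattice of $Z$ containing $L_0$. For $z\ge0$ vanishing on $\Omega_0$,
$$z\in L\iff z\wedge d\in L_0\quad\forall d\in L_0\cap D_0.\tag{6}$$
The forward implication follows from Lemma 8. The converse holds because $d$ can be taken arbitrarily large on any finite subset of $\Omega\setminus S$.

For $z\in L_+$, the directed family in (6) has pointwise supremum $z$ on a dense set. Lemma 5(ii) gives $L\subset Y_0$.

If $z$ is the supremum in $Z$ of an upward directed family $(z_i)\subset L_+$, then $z$ vanishes on $\Omega_0$. Moreover, $z\wedge d=\sup_i(z_i\wedge d)$ belongs to $Y_0$ and vanishes on $S$. Thus $z\in L$ by (6). Consequently, $L$ contains the suprema and infima in $Z$ of all its nonempty order bounded subsets.

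Let $u=\sup\{z\in L:z\le1\}\in L$. Lemma 5(iv), with $E=S$, gives $1/C\le u\le1$ on $\Omega_1$. The functions $z/u$, $z\in L$, form a closed sublattice of $C(\Omega_1)$ containing the constants. By the lattice Stone–Weierstrass theorem, this sublattice is
$$\{\xi\circ\tau:\xi\in C(T)\}$$
for a continuous surjection $\tau:\Omega_1\to T$ onto a compact Hausdorff space. The space $T$ is Stonean, and $\xi\mapsto\xi\circ\tau$ preserves infima.

(b) *The map $\tau$ is a finite covering.* For clopen $V\subset\Omega_1$, let
$$\xi_0=\inf\{\xi\in C(T):\xi\ge1_{\tau(V)}\}.$$
Preservation of infima gives $\xi_0\circ\tau\ge1_V$. Urysohn's lemma gives $\xi_0\le1_{\tau(V)}$. Hence $1_{\tau(V)}=\xi_0$ is continuous, and $\tau$ is open.

Write $Y_0=L\oplus F$, where $F$ is finite dimensional. This gives a linear bijection $y\mapsto(\xi,v)$ of $Y_0$ onto $C(T)\times F$, continuous because $L$ is closed. In these coordinates, $y=v$ on $\Omega_0$ and
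$$\frac{y(p)}{u(p)}=\xi(\tau p)-a_p(v),\qquad a_p(v):=-\frac{v(p)}{u(p)},\qquad p\in\Omega_1.\tag{7}$$
The map $p\mapsto a_p\in F^*$ is continuous.

Suppose that $p\ne q$ and $\tau p=\tau q$. Apply Lemma 4(i) to the indicator of a clopen set containing $q$ but not $p$. We obtain $d\in D_0$ with $\|d\|\le C$, $d(p)=0$ and $d(q)\ge1$. By (7), its $F$-component $v$ satisfies $(a_p-a_q)(v)\ge1$. Therefore $\|a_p-a_q\|$ is bounded below by a positive constant on all such pairs, and $\tau$ is locally injective.

A surjective local homeomorphism between compact Hausdorff spaces is a finite covering. Thus, near any $t_0\in T$, the fibers are enumerated by continuous sections $s_1(t),\dots,s_m(t)$. The functionals $a_i(t)=a_{s_i(t)}$ are pairwise distinct.

Define
$$P=\{v\in F:v\ge0\text{ on }\Omega_0\},\qquad\varphi_t(v)=\max_{\tau p=t}a_p(v).$$
The $F$-component of $1$ is interior to $P$, and $\varphi$ is continuous. By (7), $D_0$ corresponds to $E(\varphi)$. We take $\Lambda$ to be $\pi$ followed by the coordinate map.

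(c) *The cells are locally constant.* Fix $t_0\in T$ and $v\in P$, and let
$$I=\{i:a_i(t_0)(v)=\varphi_{t_0}(v)\}.$$
Let $F_I$ be the subspace of those $v'\in F$ for which the functions $t\mapsto a_i(t)(v')$, $i\in I$, coincide near $t_0$.

The element $d\in D_0$ with coordinates $(\varphi(\cdot,v),v)$ vanishes at $s_i(t_0)$ for $i\in I$. Its approximants in Lemma 5(iii) vanish near these points. By (7), their $F$-components belong to $F_I$. Since $F_I$ is closed, $v\in F_I$. Indices outside $I$ remain nonmaximal near $t_0$, so
$$a_i(t)(v)=\varphi_t(v)\qquad\text{for }i\in I\text{ and }t\text{ near }t_0.$$

Put $\sigma_i(t)=\{v\in P:a_i(t)(v)=\varphi_t(v)\}$. Applying the last conclusion to finitely many generators of each $\sigma_i(t_0)$ gives $\sigma_i(t_0)\subset\sigma_i(t)$ for $t$ near $t_0$. The cells of $\varphi_{t_0}$ cover $P$, while the cones $\sigma_i(t)$ have pairwise disjoint interiors. Hence $\varphi_t$ and $\varphi_{t_0}$ have the same cells. $\square$

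## 4. Applications to Generalized Vector Equilibrium Problems

We now drop the standing assumption (H). A set-valued mapping is *continuous* if it is both upper and lower semicontinuous.

**Theorem 10.** *Let $D$ be Stonean polyhedral. Every cyclically antimonotone $g:X\times X\to Y$ is a selection of a mapping $f$ satisfying (a1)–(a2). If $g$ is continuous and vanishes on the diagonal, $f$ can be chosen continuous with $f(x,x)=\{0\}$.*

*Proof.* Use the notation of Definition 2, fix a norm $|\cdot|$ on $F$, and write $P=\{v:\ell_j(v)\ge0\ \forall j\}$ with finitely many nonzero $\ell_j\in F^*$. For a cell $\sigma$ of $\varphi_t$, let $a_\sigma(t)\in F^*$ agree with $\varphi_t$ on $\sigma$. It depends continuously on $t$, and $\varphi_t=\max_\sigma a_\sigma(t)$ on $P$.

Let $\Omega'$ consist of the indices $j$ and the pairs $(t,\sigma)$, where $\sigma$ is a cell of $\varphi_t$. It is a finite disjoint union of points and clopen subsets of $T$, so $Z'=C(\Omega')$ is Dedekind complete. Define $J:C(T)\times F\to Z'$ by
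$$J(\xi,v)(j)=\ell_j(v),\qquad J(\xi,v)(t,\sigma)=\xi(t)-a_\sigma(t)(v).$$
Then $E(\varphi)=J^{-1}(Z'_+)$. For $z\in Z'$, put
$$\xi_z(v)(t)=\max_\sigma\{a_\sigma(t)(v)+z(t,\sigma)\}.$$
The inequality $J(\xi,v)\ge z$ means that $\xi\ge\xi_z(v)$ and $\ell_j(v)\ge z(j)$ for all $j$.

(a) *A decomposition of $F$.* If two cells $\sigma,\sigma'$ of $\varphi_t$ meet in codimension one, then
$$a_{\sigma'}(t)-a_\sigma(t)=\lambda_{\sigma\sigma'}(t)\,\theta_{\sigma\sigma'}.$$
Here $\theta_{\sigma\sigma'}$ is a fixed nonzero functional that vanishes on the intersection and is nonpositive on $\sigma$, and $\lambda_{\sigma\sigma'}$ is positive and continuous. The inequalities $\theta_{\sigma\sigma'}\le0$ describe $\sigma$ within $P$. Only finitely many cells occur, so compactness gives a common lower bound $\lambda_0>0$ for the functions $\lambda_{\sigma\sigma'}$.

Let $\Theta$ consist of all $\pm\theta_{\sigma\sigma'}$ and $\pm\ell_j$, and fix $R_0>\max\{1,2/\lambda_0\}$. Cover $F$ by the finitely many polyhedra obtained by imposing, for each $\theta\in\Theta$, one of the conditions
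$$\theta\ge R_0,\qquad\theta\le-R_0,\qquad|\theta|\le R_0.$$
Each nonempty one is the sum of a polytope and its recession cone. Hence there is $R$ such that every $v\in F$ can be written as $v=v'+w$ with
$$|v'|\le R,\qquad \theta(w)>0\ \Longrightarrow\ \theta(v')\ge R_0\quad(\theta\in\Theta).\tag{8}$$
Enlarge $R$ so that some $v_0$ satisfies $|v_0|<R$ and $\ell_j(v_0)>1$ for all $j$.

(b) *Compact generators.* Define the compact set
$$M(z)=\{(\xi_z(v),v):\ |v|\le R\|z\|,\ \ell_j(v)\ge z(j)\ \forall j\}.$$
We claim that
$$\{(\xi,v):J(\xi,v)\ge z\}=M(z)+E(\varphi).\tag{9}$$
Only the inclusion from left to right needs proof. The case $z=0$ is clear, so by homogeneity assume $\|z\|=1$.

Let $J(\xi,v)\ge z$, and decompose $v$ as in (8). If $\ell_j(w)<0$, then $\ell_j(v)<-R_0<z(j)$, which is impossible. Hence $w\in P$. Also $\ell_j(v')\ge z(j)$, because either $\ell_j(w)=0$ or $\ell_j(v')\ge R_0$.

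For $t\in T$, let $\sigma$ attain the maximum defining $\xi_z(v')(t)$. If $\theta_{\sigma\sigma'}(w)>0$ for an adjacent cell $\sigma'$, then
$$(a_{\sigma'}(t)-a_\sigma(t))(v')\ge\lambda_0R_0>2,$$
contrary to maximality. Therefore $w\in\sigma$, and
$$\xi(t)\ge a_\sigma(t)(v)+z(t,\sigma)=\xi_z(v')(t)+\varphi_t(w).$$
Thus $(\xi,v)-(\xi_z(v'),v')\in E(\varphi)$, which proves (9).

The set of admissible $v$ in $M(z)$ has closed graph and is locally bounded, so it is upper semicontinuous in $z$. At $z\ne0$ it is lower semicontinuous, since $\|z\|v_0$ satisfies all its convex constraints strictly. At $z=0$ it shrinks to $\{0\}$. Since $(z,v)\mapsto\xi_z(v)$ is continuous, $M$ is continuous, and $M(0)=\{0\}$.

(c) *Construction of $f$.* Put $c=J\Lambda g$ and fix $x_0\in X$. Following [8], let $\Phi(x)$ be the infimum in $Z'$ of the sums of $c$ along finite chains from $x_0$ to $x$. These sums are bounded below by $-c(x,x_0)$. We obtain
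$$-c(x',x)\le\Phi(x')-\Phi(x)\le c(x,x').\tag{10}$$
By the Bartle–Graves theorem [19], the surjection $\Lambda$ has a continuous right inverse $s$ with $s(0)=0$. Set
$$f(x,x')=\{g(x,x')\}\cup s\big(M(\Phi(x')-\Phi(x))\big).$$
This set is compact, and each of its elements $y$ satisfies $J\Lambda y\ge\Phi(x')-\Phi(x)$. Adding two such inequalities and applying (9) proves (a2).

If $g$ is continuous and zero on the diagonal, (10) shows that $\Phi$ is norm continuous. Then $f$ is continuous and $f(x,x)=\{0\}$. $\square$

**Corollary 11.** *Let $D$ be Stonean polyhedral and $X$ a complete metric space. Let $g$ be continuous, cyclically antimonotone and zero on the diagonal, with $g(\cdot,x)$ bounded above with respect to $D$ for each $x$. Then $g$ is a selection of a mapping satisfying all the hypotheses (a1)–(a5) of the Ekeland principle [7, Theorem 10].*

*Proof.* Take $f$ from Theorem 10. Two hypotheses remain. Condition (a3), that $f(x,x)\cap-\operatorname{int}D=\emptyset$, is clear. Condition (a5) asks that $f(x,X)$ miss a translate of $-D$. If $g(X,x)\subset b-D$, Lemma 1 gives $f(x,X)\subset-b+D$. This set misses $-b-e-D$. $\square$

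**Theorem 12.** *Suppose that $Y$ is separable and $D$ is not polyhedral. There is a continuous cyclically antimonotone $g:[0,1]^2\to Y$, vanishing on the diagonal, that is not a selection of any mapping satisfying (a1)–(a2).*

*Proof.* The space $\Omega$ is infinite. It therefore has infinitely many disjoint nonempty clopen sets, and the closures of their unions show that $Z$ is nonseparable. The pointwise minima of compact subsets of $Y_0$ form a separable set, since they are uniform limits of minima of finite subsets. Choose $z\in Z$ that is not such a minimum.

Take $a_j,b_j\in Y$ such that $(\pi a_j)$ is dense in $U(z)$ and $(\pi b_j)$ is dense in $U(-z)$. Choose integers $1=N_1<N_2<\cdots$ with
$$\big(\|a_j\|+\|a_{j+1}\|+\|b_j\|+\|b_{j+1}\|\big)/N_j\to0.$$
Define $\alpha,\beta:(0,1]\to Y$ by $\alpha(1/N_j)=a_j$, $\beta(1/N_j)=b_j$ and affine interpolation. Put
$$g(s,t)=\begin{cases}(t-s)\,\alpha(t-s),&t>s,\\0,&t=s,\\(s-t)\,\beta(s-t),&t<s.\end{cases}$$
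This function is continuous. It satisfies $\pi g(s,t)\ge(t-s)z$, so it is cyclically antimonotone.

Suppose that $g$ is a selection of $f$ with (a1)–(a2). Divide $[0,1]$ into $N_j$ equal steps. Lemma 1 gives
$$a_j\in f(0,1)+D,\qquad b_j\in f(1,0)+D.$$
Let $K=\pi f(0,1)$ and $K'=\pi f(1,0)$. The sets $K+D_0$ and $K'+D_0$ are closed in $Y_0$, so they contain $U(z)$ and $U(-z)$, respectively. Also $K+K'\subset D_0$ by Lemma 1. Lemma 4 now makes $z$ the pointwise minimum of $K$, a contradiction. $\square$

## 5. Equivalent Forms of the Selection Property

**Theorem 13.** *Let $D$ be a proper closed convex cone with nonempty interior in a real Banach space $Y$. The following are equivalent.*

*(i) $D$ is Stonean polyhedral.*

*(ii) On every topological space, each continuous cyclically antimonotone bifunction vanishing on the diagonal is a selection of a continuous mapping $f$ satisfying (a1), (a2) and $f(x,x)=\{0\}$.*

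*(iii) On every complete metric space, each such bifunction is a selection of a mapping satisfying (a1), (a2) and (a4).*

*(iv) Condition (H) holds.*

*Proof.* Theorem 10 gives (i)$\Rightarrow$(ii), the implication (ii)$\Rightarrow$(iii) is immediate, and Theorem 9 gives (iv)$\Rightarrow$(i).

(iii)$\Rightarrow$(iv). Suppose that (H) fails. By homogeneity, there are $z_n\in Z$ with $\|z_n\|=1/n$ such that $U(z_n)$ is not of the form $K+D_0$ for any compact $K$ in the ball of radius $n$. Put $z_0=0$, $t_0=0$ and $t_n=1/n$.

Let $I=Y\sqcup\{o\}$ and $X=\{0,1,2,\dots\}\times I$. Give $(m,o)$ and $(n,o)$ distance $|t_m-t_n|$, and give every other pair of distinct points distance $1$. This is a complete metric space.

For each $n\ge1$, choose maps $i\mapsto a_{n,i}$ and $i\mapsto b_{n,i}$ from $I\setminus\{o\}$ onto $\pi^{-1}U(z_n)$ and $\pi^{-1}U(-z_n)$, respectively. Define
$$g((m,i),(n,j))=\|z_n-z_m\|\,e,$$
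with the following exceptions for $n\ge1$ and $i\ne o$:
$$g((0,i),(n,i))=a_{n,i},\qquad g((n,i),(0,i))=b_{n,i}.$$
The first formula is continuous, and the exceptions lie in a clopen discrete subset of $X\times X$. Thus $g$ is continuous. It vanishes on the diagonal. It is cyclically antimonotone because
$$\pi g((m,i),(n,j))\ge z_n-z_m.$$

Let $f$ be given by (iii), and write $x_n=(n,o)$. The chain
$$x_0,\ (0,i),\ (n,i),\ x_n$$
has sum $a_{n,i}$, and its reverse has sum $b_{n,i}$. Lemmas 1 and 4(ii) therefore give
$$U(z_n)=\pi f(x_0,x_n)+D_0.$$
Since $x_n\to x_0$, conditions (a1) and (a4) imply that the compact sets $\pi f(x_0,x_n)$ are uniformly bounded. This contradicts the choice of $z_n$. $\square$

**Theorem 14.** *If $Y$ is also separable, the conditions of Theorem 13 are equivalent to each of the following.*

*(v) $D$ is polyhedral.*

*(vi) Every cyclically antimonotone bifunction on any set is a selection of a mapping satisfying (a1)–(a2).*

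*(vii) Every continuous cyclically antimonotone bifunction on $[0,1]$ that vanishes on the diagonal is a selection of a mapping satisfying (a1)–(a2).*

*Proof.* Example 3 gives (v)$\Rightarrow$(i), and Theorem 10 gives (i)$\Rightarrow$(vi). Clearly (vi)$\Rightarrow$(vii), and Theorem 12 gives (vii)$\Rightarrow$(v). $\square$

**Remark 15.** (a) Counterexamples on $[0,1]$ exist for the Lorentz cones in dimension at least three, for the cones of positive semidefinite matrices of order at least two, and for the positive cone of $C[0,1]$.

(b) If $D$ is a lattice cone, the conditions of Theorem 13 hold exactly when $Y$ is Dedekind complete. Indeed, every $z\in Z$ is then the supremum of an upward directed subset of $Y_0$, so (H) and Lemma 5(ii) give $Y_0=Z$. The converse is the case $F=\{0\}$ of Definition 2.

(c) Condition (a4) enters the proof of necessity only to make the constant in (H) uniform. Theorem 14 shows that it can be omitted from (iii) when $Y$ is separable. We do not decide whether it can be omitted for nonseparable $Y$.
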